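\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\st}{s.t.}

\title{A Sharp Duality Gap Bound for Unit Packing Problems\\ and Its Application to Routing with Equal Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case duality gap of separable problems in which users share $m$ resources of unit supply and, at any nonnegative prices, each user has a best response that takes every resource entirely or not at all. If each user may stay idle and can gain at most $W$ over idling, the gap is at most $mW/4$, and this is attained for every even $m$. For single-path throughput maximization on $L$ links of equal capacity $c$, the bound $Lc/2$ that Bi and Tang obtained from their refined Shapley-Folkman lemma therefore drops to $Lc/4$, and no further when $4$ divides $L$. For markets with $m \geq 4$ indivisible items and arbitrary valuations, the integrality gap of the configuration linear program is at most $\sqrt m$, which is attained when $m$ is the square of a prime power. The proof replaces dimension counting by a weighted form of a topological Hall theorem.
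\end{abstract}

\section{Introduction}

The Shapley-Folkman lemma \cite{Starr1969} is the standard explanation of why a nonconvex problem with many parts and few coupling constraints is nearly convex. Consider
\begin{equation}\label{eq:primal}
\begin{split}
\min \quad & \sum_{i=1}^nf_i(x^i) \\
\st \quad & \sum_{i=1}^nA_ix^i \leq b,
\end{split}
\end{equation}
where $b \in \RR^m$ and each $f_i$ is a proper lower semi-continuous function with bounded domain. We write $p$ for its optimal value and
\begin{equation}\label{eq:dual}
d=\sup_{y \geq 0}\left\{\sum_{i=1}^n\min_x\left(f_i(x)+y^TA_ix\right)-b^Ty\right\}
\end{equation}
for the value of its Lagrange dual.

Aubin and Ekeland \cite{AE1976} used the lemma to bound the duality gap $p-d$ by $m+1$ times the largest nonconvexity of the $f_i$, and Udell and Boyd \cite{UB2016} lowered this to the sum of the $m$ largest nonconvexities. Bi and Tang \cite{BT2020} refined the lemma itself and obtained
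\begin{equation}\label{eq:bt}
p-d \leq \max\left\{\sum_{i=1}^n\rho^{k_i}(f_i) \,\middle|\, k_i \in \{1,\dots,m+1\},\ \sum_{i=1}^nk_i \leq m+n\right\},
\end{equation}
where $\rho^k(f)$ is the largest amount by which $f$ violates Jensen's inequality on $k$ points. Later work has addressed the stability of such estimates \cite{KCA2017}, algorithms that achieve them \cite{DA2024}, and the effect of smoothness \cite{DX2026}.

The first application in \cite{BT2020} is to a network with $L$ links and $N$ users, each restricted to a single path, a problem studied earlier in \cite{WTXT2011,BTT2016}. When total throughput is maximized and every link has capacity $c$, the estimate is
\begin{equation}\label{eq:btrouting}
p-d \leq \frac{L\min\{N,L\}}{L+\min\{N,L\}}\,c,
\end{equation}
which equals $Lc/2$ for $N \geq L$. An argument that sees only the objective functions and the number of constraints cannot improve the constant $1/2$ (Example~\ref{exmp:signed} below). It is natural to ask what the constant is for actual networks.

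In this paper, we show that for equal capacities the answer is $1/4$. The result holds for a wider class, the \emph{unit packing problems} of Definition~\ref{def:unit}. In these problems $b$ is the all-ones vector, using no resource has value zero, and each inner minimum in \eqref{eq:dual} is attained at a point with $A_ix \in \{0,1\}^m$. For this class we prove
\begin{equation}\label{eq:intro}
p-d \leq \frac{mW}{4}, \qquad W=\max_{i=1,\dots,n}\left(-\min f_i\right),
\end{equation}
together with $|d| \leq \sqrt m\,|p|$ for $m \geq 4$. Both inequalities are attained for infinitely many $m$.

Unit packing problems are closely related to weighted matching in hypergraphs, where an edge consists of a user and the resources it takes. The rounding theorem of Anegg, Angelidakis and Zenklusen \cite{AAZ2021} retains at least a fraction $1/(r+1)$ of the value of an edge with $r$ resources. This gives $mW/2$ in \eqref{eq:intro} and, by the Cauchy-Schwarz inequality, the ratio $\frac12+\sqrt{m+1/4}$. The theorem of F\"uredi, Kahn and Seymour for tripartite hypergraphs \cite{FKS1993} gives \eqref{eq:intro} in the special case where the resources form two classes and every edge takes exactly one from each. We know of no earlier proof of either sharp bound in general.

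Section~\ref{sec:augment} proves an augmentation theorem using the spectral method of Aharoni, Berger and Meshulam \cite{ABM2005}. That method does not involve weights, and Section~\ref{sec:rounding} introduces them, arriving at a rounding inequality with a quadratic congestion term. Section~\ref{sec:gap} derives the bounds on the duality gap and shows that they are sharp. Section~\ref{sec:application} applies them to routing and to markets with indivisible items, and Section~\ref{sec:unequal} indicates what survives when the capacities differ.

\section{Augmenting a Packing}\label{sec:augment}

We begin with the combinatorial objects behind a unit packing problem.

\begin{definition}
An \emph{option system} with $n$ users and $m$ resources is a finite set $E$ in which every \emph{option} $e$ has an \emph{owner} $i(e) \in \{1,\dots,n\}$ and a nonzero vector $a^e \in \{0,1\}^m$. Two options $e,e'$ are \emph{disjoint} if $(a^e)^Ta^{e'}=0$. A \emph{packing} is a set of pairwise disjoint options with distinct owners.
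\end{definition}

Let $E_i$ be the set of options of user $i$, let $A$ be the matrix with columns $a^e$, and put $G=A^TA$. Thus $G_{ee'} \geq 1$ unless $e$ and $e'$ are disjoint. For $z \in \RR^E$ and $S \subseteq E$ we write $z(S)=\sum_{e \in S}z_e$, and we let
\[
Z=\{z \in \RR^E_+ \mid z(E_i) \leq 1,\ i=1,\dots,n\}.
\]
One may think of $z \in Z$ as a flow, of $Az$ as the vector of resource loads, and of $(Gz)_e$ as the total load met by option $e$.

The following theorem lets one more user into a prescribed set $S$ of options. Users already in $S$ may be moved, but they stay in $S$.

\begin{theorem}\label{thm:augment}
Let $S \subseteq E$, let $g \in Z$ vanish outside $S$, and put $\ell=Gg$. Assume that $\ell_e \leq 1$ whenever $g_e>0$. If a packing $M$ satisfies
\begin{equation}\label{eq:deficit}
\sum_{e \in M \cap S}\max\{1,\ell_e\}+\sum_{e \in M \setminus S}\ell_e<g(E),
\end{equation}
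then there is a packing $M^+ \subseteq S$ whose options are disjoint from those of $M \setminus S$, and whose owners are the owners of $M \cap S$ together with exactly one further user.
\end{theorem}

The proof uses simplicial chains. A \emph{face} of $Q \subseteq E$ is a set of pairwise disjoint options of $Q$, whose owners need not be distinct. Let $C_k(Q)$ be the real vector space spanned by the symbols $[e_1,\dots,e_k]$ for faces with $k$ elements, where exchanging two entries changes the sign. Fixing one ordering of each face gives a basis, which we declare orthonormal. The space $C_0(Q)$ is spanned by the empty face, and $C_{-1}(Q)=0$.

Define $\partial_e[e,e_2,\dots,e_k]=[e_2,\dots,e_k]$, and let $\partial_e$ vanish on faces not containing $e$. The boundary operator $\partial=\sum_e\partial_e$ satisfies $\partial^2=0$. The adjoint $\partial_e^*$ puts $e$ in front of a face if $e$ is disjoint from all its members, and gives zero otherwise.

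\begin{lemma}\label{lem:abm}
Let $h \in \RR^E_+$ vanish outside $Q$, and assume that $(Gh)_e \leq 1$ for all $e \in Q$. If $0 \leq k<h(Q)$, then every $\phi \in C_k(Q)$ with $\partial\phi=0$ belongs to $\partial C_{k+1}(Q)$.
\end{lemma}

This is a case of \cite[Theorem~1.3]{ABM2005}. We include a direct proof along the same lines.

\begin{proof}
Replacing $h$ by a nearby convex combination of $h$ and a small positive constant on $Q$, we may assume $h_e>0$ for all $e \in Q$. Put $B=\sum_{e \in Q}\sqrt{h_e}\,\partial_e$. Then $B=T^{-1}\partial T$, where $T$ multiplies each face $\sigma$ by $\prod_{e \in \sigma}\sqrt{h_e}$. If the conclusion fails, the kernel of $B$ on $C_k(Q)$ is strictly larger than $BC_{k+1}(Q)$. So there is a nonzero $\phi \in C_k(Q)$ with $B\phi=0$ and $B^*\phi=0$.

If $e$ and $e'$ are disjoint, then $\partial_e\partial_{e'}^*+\partial_{e'}^*\partial_e=0$. Indeed, both terms are nonzero on exactly those faces that contain $e$ and have all members disjoint from $e'$, and there they have opposite signs. If $e \neq e'$ are not disjoint, then $\partial_e\partial_{e'}^*=0$. With $H_{ee'}=\min\{1,G_{ee'}\}$ and all sums taken over $Q$, it follows that
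\begin{equation}\label{eq:laplacian}
0=\norm{B\phi}^2+\norm{B^*\phi}^2=\sum_{e'}h_{e'}\norm{\partial_{e'}^*\phi}^2+\sum_{e,e'}H_{ee'}\sqrt{h_eh_{e'}}\,\ip{\partial_e\phi,\partial_{e'}\phi}.
\end{equation}

Write $H=G-(G-H)$. The contribution of $G$ to the last sum is
\[
\sum_{l=1}^m\norm[\Big]{\sum_ea^e_l\sqrt{h_e}\,\partial_e\phi}^2 \geq 0.
\]
The matrix $G-H$ is symmetric with nonnegative entries, and
\[
2\sqrt{h_eh_{e'}}\,\ip{\partial_e\phi,\partial_{e'}\phi} \leq h_{e'}\norm{\partial_e\phi}^2+h_e\norm{\partial_{e'}\phi}^2.
\]
Hence the last sum in \eqref{eq:laplacian} is at least $-\sum_{e,e'}(G-H)_{ee'}h_{e'}\norm{\partial_e\phi}^2$. In terms of the coordinates $\phi_\sigma$,
\[
\norm{\partial_e\phi}^2=\sum_{\sigma \ni e}\phi_\sigma^2, \qquad \norm{\partial_{e'}^*\phi}^2 \geq \sum_\sigma\phi_\sigma^2\Big(1-\sum_{e \in \sigma}H_{ee'}\Big).
\]
Substituting into \eqref{eq:laplacian}, we get
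\[
0 \geq \sum_\sigma\phi_\sigma^2\Big(h(Q)-\sum_{e \in \sigma}(Gh)_e\Big) \geq (h(Q)-k)\norm{\phi}^2>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:augment}]
We first thin out $g$. Start with $h=g$ and treat the options $e \in M$ one at a time. If $e \notin S$, set $h$ to zero on all options not disjoint from $e$. This removes mass at most $\ell_e$. If $e \in S$ and $(Gh)_e>1$, scale $h$ down on the options not disjoint from $e$ until $(Gh)_e=1$. The mass removed is at most the decrease in $(Gh)_e$, hence at most $\ell_e-1$. By \eqref{eq:deficit}, the final vector satisfies
\[
h(E)>k, \qquad k=|M \cap S|.
\]
Let $Q$ be the union of $M \cap S$ and the support of $h$. Then $Q \subseteq S$, every option in $Q$ is disjoint from every option in $M \setminus S$, and $(Gh)_e \leq 1$ for all $e \in Q$.

Number the users so that $M \cap S=\{e_1,\dots,e_k\}$ with $i(e_j)=j$. Give an option $e \in Q$ the color $i(e)$ if $i(e) \leq k$, and the color $0$ otherwise. It suffices to find a face of $Q$ with exactly one option of each color $0,\dots,k$. For $I \subseteq \{1,\dots,k\}$, let $Q_I$ consist of the options with color in $I \cup \{0\}$. Since $h \in Z$,
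\[
h(Q_I) \geq h(E)-(k-|I|)>|I|.
\]
So Lemma~\ref{lem:abm}, applied to the restriction of $h$ to $Q_I$, shows that every cycle in $C_{|I|}(Q_I)$ is the boundary of a chain in $C_{|I|+1}(Q_I)$.

Next, consider the simplex on the colors $\{0,\dots,k\}$, and write $[J]$ for its face $J$ in increasing order. We construct a linear map $\psi$ from its chains to the chains of $Q$ that commutes with $\partial$. For $I \subseteq \{1,\dots,k\}$, let $\psi[I]=[e_j:j \in I]$. For $J=I \cup \{0\}$, define $\psi[J] \in C_{|I|+1}(Q_I)$ by induction on $|I|$. The chain $\psi\partial[J]$ is already defined, lies in $C_{|I|}(Q_I)$, and is a cycle because $\partial\psi\partial[J]=\psi\partial^2[J]=0$. Take for $\psi[J]$ any chain in $C_{|I|+1}(Q_I)$ with this boundary.

Let $\chi$ replace each option of a face by its color, and send faces with a repeated color to zero. This is the chain map of a simplicial map, so it also commutes with $\partial$. We claim that $\chi\psi[J]=[J]$ for every $J$. This is clear if $0 \notin J$. Otherwise, the faces in $\psi[J]$ have $|J|$ elements with colors in $J$, so $\chi\psi[J]=\lambda[J]$ for some $\lambda \in \RR$. By induction on $|J|$,
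\[
\lambda\,\partial[J]=\chi\psi\,\partial[J]=\partial[J] \neq 0,
\]
and therefore $\lambda=1$. For $J=\{0,\dots,k\}$, we conclude that some face in $\psi[J]$ carries each color exactly once. This face is $M^+$.
\end{proof}

\begin{remark}
The second half of the proof adapts the homological proof of the topological Hall theorem \cite{AH2000,Meshulam2001}. The usual hypothesis of that theorem need not hold here for sets of colors that omit $0$. The existing packing supplies the chains for those sets.
\end{remark}

\section{Rounding with Quadratic Congestion}\label{sec:rounding}

For weights $w \in \RR^E_+$, let $\nu(w)$ be the maximum of $w(M)$ over all packings $M$. All our estimates come from the next inequality. The flow $z$ in it is not required to respect the supplies, and the error term has no contribution from the users.

\begin{theorem}\label{thm:rounding}
Let $w \in \RR^E_+$, and let $W_1,\dots,W_m \geq 0$ satisfy $w_e \leq W_l$ whenever $a^e_l=1$. Then for every $z \in Z$,
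\begin{equation}\label{eq:rounding}
\nu(w) \geq w^Tz-\frac14\sum_{l=1}^mW_l\,(Az)_l^2.
\end{equation}
\end{theorem}

To apply Theorem~\ref{thm:augment}, we need a suitable flow $g$. We use a Wardrop equilibrium in which the delay of a resource equals its load and users accept a delay of at most one. As usual, it solves a quadratic program \cite{BMW1956}.

\begin{lemma}\label{lem:wardrop}
For every $S \subseteq E$ there are $g \in Z$ vanishing outside $S$ and $\pi \in \RR^n_+$ such that $\ell=Gg$ satisfies the following:
\begin{enumerate}[label=(\alph*)]
\item $\ell_e+\pi_{i(e)} \geq 1$ for all $e \in S$.
\item $\ell_e \leq 1$ whenever $g_e>0$.
\item $g(E)=\norm{Ag}^2+\sum_{i=1}^n\pi_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Maximize $g(E)-\frac12\norm{Ag}^2$ over the vectors $g \in Z$ that vanish outside $S$, and let $\pi_i$ be the multiplier of the constraint $g(E_i) \leq 1$. The optimality conditions give (a), with equality when $g_e>0$, and hence (b). They also give $\pi_ig(E_i)=\pi_i$. Multiplying the equalities by $g_e$ and adding them yields (c).
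\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Put $s=Az$ and $\bar t=\max_lW_l$. On the compact set
\[
\Omega=\{(v,t) \mid 0 \leq t \leq \bar t,\ 0 \leq v_e \leq \min\{w_e,t\} \text{ for all } e \in E\},
\]
consider the continuous function
\[
F(v,t)=\nu(v)-v^Tz+\frac14\sum_{l=1}^m\min\{t,W_l\}\,s_l^2.
\]
Every option uses some resource, so $(w,\bar t) \in \Omega$, and \eqref{eq:rounding} says that $F(w,\bar t) \geq 0$. Among the minimizers of $F$, choose $(v,t)$ with $t$ as small as possible. If $t=0$, then $v=0$ and the minimum is zero, which proves the theorem. Suppose that $t>0$.

Apply Lemma~\ref{lem:wardrop} to the set $S=\{e \mid v_e=t\}$, which may be empty, and put $y=Ag$. Define a direction $u \in \RR^E_+$ by
\[
u_e=\begin{dcases*}
\max\{1,\ell_e\}, & if $v_e=t$, \\
\ell_e, & if $0<v_e<t$, \\
0, & if $v_e=0$.
\end{dcases*}
\]
Since $u_e \geq 1$ on $S$, the point $(v-\epsilon u,t-\epsilon)$ lies in $\Omega$ for all small $\epsilon>0$. We show that moving to this point does not increase $F$.

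First, every packing $M$ that is optimal for $v$ satisfies $u(M) \geq g(E)$. To see this, delete from $M$ the options with $v_e=0$, which changes neither $v(M)$ nor $u(M)$. Now $u(M)$ is the left side of \eqref{eq:deficit}. If $u(M)<g(E)$, then Theorem~\ref{thm:augment} applies by Lemma~\ref{lem:wardrop}(b). Replace $M \cap S$ by $M^+$, and if the additional user owns an option in $M \setminus S$, delete that option. The result is a packing. It has gained weight $t$ and lost weight less than $t$, contradicting the optimality of $M$. Because there are finitely many packings, we conclude that for small $\epsilon>0$,
\begin{equation}\label{eq:nudrop}
\nu(v-\epsilon u) \leq \nu(v)-\epsilon g(E).
\end{equation}

Second, Lemma~\ref{lem:wardrop}(a) gives $u_e \leq \ell_e+\pi_{i(e)}$ for all $e \in E$. Using $\ell^Tz=y^Ts$, $z \in Z$ and Lemma~\ref{lem:wardrop}(c),
\[
u^Tz \leq y^Ts+\sum_{i=1}^n\pi_i=g(E)+\sum_{l=1}^my_l(s_l-y_l).
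\]
Each term of the last sum is at most $s_l^2/4$. It vanishes unless some $e \in S$ uses resource $l$, in which case $W_l \geq w_e \geq t$. Thus
\begin{equation}\label{eq:zdrop}
u^Tz \leq g(E)+\frac14\sum_{l:W_l \geq t}s_l^2.
\end{equation}

Finally, lowering $t$ by $\epsilon$ lowers the third term of $F$ by at least $\frac\epsilon4\sum_{l:W_l \geq t}s_l^2$. Together with \eqref{eq:nudrop} and \eqref{eq:zdrop}, this gives $F(v-\epsilon u,t-\epsilon) \leq F(v,t)$, contradicting the choice of $t$.
\end{proof}

\begin{remark}
Lowering the weights according to a certificate for the heaviest options is a form of the local ratio method \cite{BE1985}. Aharoni, Berger and Ziv \cite{ABZ2007} used it for weighted independent transversals in graphs, with dominating sets as certificates; see also \cite{GHH2021}. Here the certificate is the equilibrium of Lemma~\ref{lem:wardrop}. Its multipliers $\pi_i$ cancel in \eqref{eq:zdrop}, which is why the users cost nothing.
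\end{remark}

\section{Sharp Bounds on the Duality Gap}\label{sec:gap}

We now return to problem \eqref{eq:primal}.

\begin{definition}\label{def:unit}
Problem \eqref{eq:primal} is a \emph{unit packing problem} if $b$ is the all-ones vector $\one$ and the following hold for every $i$:
\begin{enumerate}[label=(\alph*)]
\item $\min\{f_i(x) \mid A_ix=0\}=0$.
\item For every $y \geq 0$, the function $f_i(x)+y^TA_ix$ has a minimizer with $A_ix \in \{0,1\}^m$.
\end{enumerate}
\end{definition}

For such a problem $d \leq p \leq 0$, and it is convenient to write $P=-p$ and $D=-d$. Let $W$ be as in \eqref{eq:intro}. If $W=0$, then $p=d=0$, so we assume $W>0$. Define
\[
\varphi(\alpha)=\begin{dcases*}
\alpha^2, & if $0 \leq \alpha \leq 1/2$, \\
\alpha-1/4, & if $1/2 \leq \alpha \leq 3/4$, \\
2\alpha-1, & if $3/4 \leq \alpha \leq 1$.
\end{dcases*}
\]

\begin{theorem}\label{thm:gap}
Every unit packing problem has $\alpha=D/(mW) \in [0,1]$ and satisfies the following:
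\begin{enumerate}[label=(\alph*)]
\item $P \geq \varphi(\alpha)\,mW$.
\item $p-d \leq k(1-k/m)W \leq mW/4$, where $k=\min\{n,m/2\}$.
\item $D \leq \sqrt m\,P$ if $m \geq 4$.
\end{enumerate}
\end{theorem}

We first attach an option system to the problem. For each $i$ and each nonzero $a \in \{0,1\}^m$ such that $\inf\{f_i(x) \mid A_ix=a\}$ is negative, give user $i$ an option $e$ with $a^e=a$, and let $-w_e$ be this infimum. It is attained because the sublevel sets of $f_i$ are compact.

\begin{lemma}\label{lem:lp}
For this option system, $W=\max_ew_e$, $P \geq \nu(w)$, and
\begin{equation}\label{eq:lp}
D=\max\{w^Tz \mid z \in Z,\ Az \leq \one\}.
\end{equation}
\end{lemma}
\begin{proof}
By Definition~\ref{def:unit}, for every $y \geq 0$,
\[
-\min_x\left(f_i(x)+y^TA_ix\right)=\max\left(\{0\} \cup \{w_e-y^Ta^e \mid e \in E_i\}\right).
\]
Taking $y=0$ gives the first claim. Substituting into \eqref{eq:dual} shows that $D$ is the minimum of $\sum_ly_l+\sum_i\pi_i$ over $y,\pi \geq 0$ with $y^Ta^e+\pi_{i(e)} \geq w_e$ for all $e$. This is the linear programming dual of \eqref{eq:lp}. Lastly, a packing $M$ gives a feasible point of \eqref{eq:primal} with value $-w(M)$, by letting the other users stay idle.
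\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $z$ be optimal in \eqref{eq:lp}. Split $D=D_1+D_2$, where $D_1$ is the contribution of the options that use exactly one resource. Then
\begin{equation}\label{eq:short}
D_1+2D_2 \leq W\,\one^TAz \leq mW,
\end{equation}
so $\alpha \leq 1$. For $0 \leq \theta \leq 1$, Theorem~\ref{thm:rounding} applied to $\theta z$ with all $W_l=W$ gives
\begin{equation}\label{eq:theta}
P \geq \theta D-\frac{\theta^2mW}{4}.
\end{equation}

The choices $\theta=2\alpha$ and $\theta=1$ prove (a) on the first two intervals. For the third, the options with one resource are the edges of a bipartite multigraph between users and resources, on which $z$ is a fractional matching. The bipartite matching polytope is integral, so $\nu(w) \geq D_1$. By \eqref{eq:short}, $D_1 \geq 2D-mW$, which completes (a).

Taking $\theta=1$ in \eqref{eq:theta} gives $p-d=D-P \leq mW/4$. If $n \leq m/2$, then $D \leq nW$ implies $\alpha \leq n/m \leq 1/2$. Now (b) follows from (a), since $\alpha-\alpha^2$ increases on $[0,1/2]$.

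A single option is a packing, so $W \leq P$. With $\theta=2/\sqrt m \leq 1$, inequality \eqref{eq:theta} gives $P \geq 2D/\sqrt m-P$, which is (c).
\end{proof}

The rest of this section shows that none of the three estimates can be improved in general. Every weighted option system defines a unit packing problem with $P=\nu(w)$ and $D$ given by \eqref{eq:lp}. Simply let the domain of $f_i$ consist of the origin, with value $0$, and one unit vector for each $e \in E_i$, with value $-w_e$ and image $a^e$. The two systems below are classical, and all their weights equal one.

\begin{example}\label{exmp:plane}
Let $q$ be a prime power, and let the $m=q^2$ resources be the points of the plane $\mathbb F_q^2$. There is one user for each slope in $\mathbb F_q$, and its options are the $q$ lines of that slope. This is the truncated projective plane familiar from hypergraph matching. Lines of different slopes meet, so $P=1$. The flow $z_e=1/q$ puts load one on every point and uses every user fully, so $D=q$. Here $\alpha=1/q$, and equality holds in (a), in (c) and in the first inequality of (b).
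\end{example}

\begin{example}\label{exmp:andor}
Let $m=n=2$. The first user may take either resource, and the only option of the second user is to take both. This is the standard market without a competitive equilibrium. We have $P=1$, while $z_e=1/2$ shows $D \geq 3/2$. By Theorem~\ref{thm:gap}(b), $D=3/2$. Here $\alpha=3/4$, and equality holds in (a) and (b).
\end{example}

\begin{corollary}\label{cor:sharp}
Among unit packing problems with a given $W>0$:
\begin{enumerate}[label=(\alph*)]
\item The least value of $P/(mW)$ for a given $\alpha$ is $\varphi(\alpha)$, if $\alpha$ is a rational number in $[1/2,1]$ or the reciprocal of a prime power.
\item The largest duality gap for given $m$ and $n$ is $mW/4$ if $m$ is even and $n \geq m$, or if $4$ divides $m$ and $n \geq m/2$. It is $n(1-n/m)W$ if $m/n$ is a prime power dividing $n$.
\item The largest ratio $D/P$ for a given $m$ is $\sqrt m$, if $m$ is the square of a prime power.
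\end{enumerate}
\end{corollary}
\begin{proof}
By scaling, assume $W=1$. The numbers $m,n,P,D$ add under disjoint unions, and users without options affect only $n$. Copies of Examples~\ref{exmp:plane} and~\ref{exmp:andor} therefore give (b), (c), and the cases $\alpha=1/q$ and $\alpha=3/4$ of (a). One user with one resource gives the case $\alpha=1$. As $\varphi$ is affine on $[1/2,3/4]$ and on $[3/4,1]$, disjoint unions of the systems for the endpoints give the remaining rational values.
\end{proof}

\section{Applications}\label{sec:application}

\subsection{Single-Path Routing with Equal Capacities}

Consider $N$ users in a network of $L$ links, each of capacity $c$. The columns of the $0$-$1$ matrix $R^i$ describe the paths available to user $i$, and each path contains at least one link. A unit of traffic on path $s$ of user $i$ is worth $w^i_s \in [0,1]$. Since only one path per user may count, the problem is
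\begin{equation}\label{eq:routing}
\begin{split}
\min \quad & \sum_{i=1}^Nf_i(x^i) \\
\st \quad & \sum_{i=1}^NR^ix^i \leq c\one,
\end{split}
\end{equation}
where $f_i(x)=-\max_sw^i_sx_s$ on the box $0 \leq x \leq c\one$, and $f_i=+\infty$ elsewhere. When all weights equal one, this is the equal-capacity case of the throughput problem in \cite{BT2020}, with the same dual.

\begin{corollary}\label{cor:routing}
With $k=\min\{N,L/2\}$, the duality gap of \eqref{eq:routing} satisfies
\[
p-d \leq k\left(1-\frac kL\right)c \leq \frac{Lc}{4}.
\]
If $4$ divides $L$, the gap equals $Lc/4$ for some network with $L/2$ users and all weights equal to one.
\end{corollary}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,fill=black,inner sep=1.5pt}]
\node[v,label=left:source] (s) at (0,0) {};
\node[v] (m) at (2.5,0) {};
\node[v,label=right:destination] (t) at (5,0) {};
\draw[->] (s) to[bend left=35] node[above]{$1$} (m);
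\draw[->] (s) to[bend right=35] node[below]{$2$} (m);
\draw[->] (m) to[bend left=35] node[above]{$3$} (t);
\draw[->] (m) to[bend right=35] node[below]{$4$} (t);
\end{tikzpicture}
\caption{An extremal network. One user has the paths $(1,3)$ and $(2,4)$, and the other has $(1,4)$ and $(2,3)$.}\label{fig:network}
\end{figure}

\begin{proof}
Scale so that $c=1$. In the box, $R^ix=0$ forces $x=0$, which gives Definition~\ref{def:unit}(a). Let $y \geq 0$, let $x$ lie in the box, and let $s$ maximize $w^i_sx_s$. Setting the other components of $x$ to zero does not increase $f_i(x)+y^TR^ix$. The resulting expression is linear in $x_s$, so it is least at $x_s=0$ or $x_s=1$. Hence \eqref{eq:routing} is a unit packing problem with $W \leq 1$, and Theorem~\ref{thm:gap}(b) applies.

In Figure~\ref{fig:network}, each path of the first user shares a link with each path of the second. The total single-path throughput is therefore at most one, whatever the rates, and $P=1$. Sending $1/2$ along all four paths shows that $D=2$. Take $L/4$ disjoint copies.
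\end{proof}

Any number of further users can be placed on one extra link without changing the gap. So in the range $N \geq L$, the bound \eqref{eq:btrouting} can be improved by a factor of two and, as $L$ grows, by no larger factor. The throughput guaranteed by Corollary~\ref{cor:routing} is even achieved by link-disjoint paths.

The next example confirms that the improvement has to use the constraint matrix.

\begin{example}\label{exmp:signed}
Keep the objective $f_i(x)=-\max\{x_1,x_2\}$ on $[0,1]^2$ for $i=1,\dots,n$, but impose the $m=n+2$ constraints
\[
x^i_1-x^i_2 \leq 0 \quad (i=1,\dots,n), \qquad \sum_{i=1}^n(x^i_2-x^i_1) \leq 0, \qquad \sum_{i=1}^n(x^i_1+x^i_2) \leq n.
\]
They force $x^i_1=x^i_2$, so $p=-n/2$. The two points at which all users choose $(1,0)$, or all choose $(0,1)$, have value $-n$ and a feasible midpoint. Hence $d \leq -n$, and $y=0$ gives equality. The gap is $m/2-1$, while \eqref{eq:bt} bounds it by $m/2$.
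\end{example}

\subsection{Markets with Indivisible Items}

Suppose $m$ distinct items are to be allocated to $n$ buyers. Buyer $i$ has an arbitrary valuation $v_i(T) \in [0,W]$ for each set $T$ of items, with $v_i(\emptyset)=0$. Let $A_i$ be the identity, and let $f_i$ equal $-v_i(T)$ at the indicator vector of $T$ and $+\infty$ outside $\{0,1\}^m$. This is a unit packing problem in which $P$ is the optimal welfare and \eqref{eq:lp} is the configuration linear program.

A competitive equilibrium exists exactly when $D=P$ \cite{BM1997}, and additive bounds on $D-P$ lead to equilibria with small regret \cite{DHSS2025}. Theorem~\ref{thm:gap} gives the best such bound in terms of $m$ and $W$ for even $m$.

\begin{corollary}\label{cor:market}
In every such market, there are prices $y \geq 0$ and disjoint bundles $T_1,\dots,T_n$, leaving a set $T_0$ unsold, such that
\begin{equation}\label{eq:regret}
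y(T_0)+\sum_{i=1}^n\Big(\max_T\{v_i(T)-y(T)\}-\big(v_i(T_i)-y(T_i)\big)\Big) \leq \frac{mW}{4}.
\end{equation}
If $m \geq 4$, the value of the configuration linear program is at most $\sqrt m$ times the optimal welfare. The first bound is best possible when $m$ is even, and the second when $m$ is the square of a prime power, even for monotone valuations.
\end{corollary}
\begin{proof}
The left side of \eqref{eq:regret} equals
\[
\Big(\sum_{l=1}^my_l+\sum_{i=1}^n\max_T\{v_i(T)-y(T)\}\Big)-\sum_{i=1}^nv_i(T_i).
\]
Its minimum over prices and allocations is $D-P$, so both bounds follow from Theorem~\ref{thm:gap}. For sharpness, take Example~\ref{exmp:plane} or $m/2$ copies of Example~\ref{exmp:andor}. Set $v_i(T)=W$ if $T$ contains an option of user $i$, and $v_i(T)=0$ otherwise.
\end{proof}

\section{Extension to Unequal Capacities}\label{sec:unequal}

Because Theorem~\ref{thm:rounding} allows a different $W_l$ for each resource, the routing estimate changes continuously when the capacities are perturbed. Give link $l$ a capacity $c_l \in (0,1]$ in \eqref{eq:routing}, and keep the unit box as the domain of $f_i$. Regard the paths as options. As in Lemma~\ref{lem:lp}, $D=w^Tz$ for some $z \in Z$ with $(Az)_l \leq c_l$ for all $l$.

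In a packing, path $e$ can carry the rate $\kappa_e=\min\{c_l \mid a^e_l=1\}$, so $P \geq \nu(w')$ for the weights $w'_e=w_e\kappa_e$. These satisfy $w'_e \leq c_l$ on every link of the path, and $w'_e \geq w_e-\sum_la^e_l(1-c_l)$. Theorem~\ref{thm:rounding} with $W_l=c_l$ now gives
\begin{equation}\label{eq:unequal}
p-d \leq \sum_{l=1}^L\left(c_l(1-c_l)+\frac{c_l^3}{4}\right)=\sum_{l=1}^Lc_l\left(1-\frac{c_l}{2}\right)^2.
\end{equation}
The term for link $l$ equals $1/4$ at $c_l=1$, but it rises to $8/27$ at $c_l=2/3$. We do not claim that \eqref{eq:unequal} is sharp, and we have not proved the bound $L/4$ for arbitrary capacities.

\section{Conclusion}

For single-path throughput with equal capacities, the refined Shapley-Folkman estimate is asymptotically twice the true worst case when there are at least as many users as links. The factor is lost because the estimate counts the constraints without looking at them. For unit packing problems, conflicts between options are recorded by a positive semidefinite matrix, and this leads to the exact constant $1/4$ for arbitrary weights and any number of users. The argument proves that a good packing exists but does not find one in polynomial time. Whether that can be done, and whether the constant remains $1/4$ for unequal capacities, are left open.

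\end{document}
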